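Claude

*Autonomous unpublished manuscript*

УДК 519.856

# Gradient-free two-point methods for smooth convex optimization under small history-dependent noise: the trade-off between noise level and acceleration

**Abstract**

We consider the minimization, to accuracy $\varepsilon$, of a convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. Only function values are observed, with errors of size at most $\delta$ that may depend on the earlier queries. Let $n$ and $\kappa=LR^2/\varepsilon$ be sufficiently large, and let $\delta\le c\varepsilon/\sqrt{n\kappa}$ for a small constant $c$. We show that the best randomized method needs $n\sqrt\kappa+(n\kappa\delta/\varepsilon)^2$ oracle calls, up to logarithmic factors, whenever this quantity is at most $n^2$. The main result is the lower bound that gives the second term. For $n^{\alpha}\le\kappa\le n^{2-\alpha}$ with fixed $\alpha>0$, the largest noise level that preserves the accelerated rate is therefore $\varepsilon^{7/4}/(\sqrt n\,L^{3/4}R^{3/2})$, up to logarithmic factors. The corresponding bounds are also proved for functions with a Hölder-continuous Hessian.

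**Keywords:** gradient-free methods, acceleration, adversarial noise, admissible noise level, lower complexity bounds.

## 1. Introduction

This paper asks how accurately function values must be computed for a gradient-free method to keep the optimal rate of convergence. Bayandina, Gasnikov, Guliev and Lagunovskaya [1] gave a sufficient noise level for non-smooth problems. They compared it with the level $\varepsilon^{3/2}/(R\sqrt{Ln})$, known to suffice for a non-accelerated method on smooth problems. On smooth problems, however, the optimal methods are accelerated [2, 3]. We show that acceleration can be impossible at this noise level if the errors may depend on earlier queries. We also determine, up to logarithms, how the complexity grows with the noise, for as long as it stays below $n^2$.

Section 2 describes the problem in the language of [1], states the resulting estimates and compares them with earlier work.

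Section 3 presents an accelerated method with an inexact stochastic gradient.

Section 4 combines this method with smoothing and obtains the upper bound.

Section 5 goes in the opposite direction. It constructs random convex functions that are nearly as rough, on a whole range of scales, as their smoothness constants allow.

Section 6 shows how small errors can disguise the slope of such a function as part of its roughness. This gives the lower bound for all randomized methods.

## 2. Interpretation of the problem

Consider the couple of "optimizers" from [1]. Each day the spouses try two strategies under common random circumstances and compare their losses. We give them one more trait, habit: their perception of a loss depends on what they have tried before. On day $k$ they choose $x_1^k,x_2^k\in\mathbb R^n$ and observe

$$\tilde f_i^k=f(x_i^k,\xi^k)+\delta_i^k,\qquad |\delta_i^k|\le\delta,\qquad i=1,2. \tag{1}$$

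The $\xi^k$ are independent copies of $\xi$. The errors may depend on $f$ and on everything that has happened so far, including the current queries, but not on future randomness. This is the adaptive error model of [4]. It is the natural setting for any analysis that uses only the bound $|\delta_i^k|\le\delta$.

All norms are Euclidean or the induced operator norms. The mean loss $f(x)=Ef(x,\xi)$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_*$ with $\|x_*\|\le R$. Call this class $\mathcal F_0$. For $0<\nu\le1$, the class $\mathcal F_\nu$ consists of those $f\in\mathcal F_0$ for which

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\,(\|x-y\|/R)^\nu . \tag{2}$$

The realizations are continuously differentiable, and $E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

After $N$ days the couple passes a recommendation $\hat x$ to its children. Let $N_*$ be the least $N$ for which some randomized method achieves $f(\hat x)-f(x_*)\le\varepsilon$ with probability at least $2/3$, for every such problem and all errors (1). Put

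$$\kappa=LR^2/\varepsilon,\qquad \theta=\sqrt n\,\delta/\varepsilon .$$

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. For $0\le\nu\le1$, and for $n$ and $\kappa$ above absolute constants, we obtain

$$N_*\le Cn\left(\sqrt\kappa+\kappa^2\theta^{2+2\nu}+\frac{\sigma^2R^2}{\varepsilon^2}\right)\qquad\text{if } 0<\theta\le c/\sqrt\kappa, \tag{3}$$

$$N_*\ge \frac{c\,n}{\ln^{24}(n\kappa)}\,\min\left\{n,\ \sqrt\kappa+\kappa^2\theta^{2+2\nu}\right\}\qquad\text{if } 0<\theta\le1. \tag{4}$$

The lower bound holds already for $\sigma=0$. Its term $\sqrt\kappa$ is known. By [5, Theorem 2.1], for $\kappa\ge32$ every randomized method with success probability $2/3$ needs at least $n\min\{n,\sqrt\kappa\}/4096$ exact values, even on the quadratic functions in $\mathcal F_0$. These belong to every $\mathcal F_\nu$.

The new part is the term $\kappa^2\theta^{2+2\nu}$ in (4). Earlier impossibility results locate the noise level at which all polynomial-query methods fail. This was done for Lipschitz functions in [6] and for highly smooth strongly convex functions in [4]. For smooth functions queried in a ball, such methods fail above the level $\varepsilon^{3/2}/(R\sqrt{Ln})+\varepsilon/n$, up to logarithms [7]. On the other side, the accelerated Euclidean method of [3] requires $\delta\lesssim\varepsilon^2/(nLR^2)$. To our knowledge, no noise-dependent lower bound for randomized methods was available between these two levels.

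A related phenomenon is the unavoidable accumulation of errors in fast first-order methods with a $(\delta,L)$-oracle [8]. That result uses the fact that non-smooth functions admit such an oracle. Here the objective itself is smooth, and only its values are perturbed.

In [1, 3, 7] the error is a function of the query (and of $\xi$) fixed in advance. Estimate (3) covers that case. Our proof of (4) uses the dependence on history, so we make no claim about randomized methods facing a fixed error function.

## 3. An accelerated method with an inexact stochastic gradient

Let $F$ be convex with an $L$-Lipschitz gradient, and suppose that $F(x_*)\le\inf F+\Delta$. At a point $y^k$ the oracle returns

$$g^k=\nabla F(y^k)+\zeta^k+\eta^k,\qquad E\|\zeta^k\|^2\le S^2,\qquad\|\eta^k\|\le\beta, \tag{5}$$

where $\zeta^k$ has zero mean given the preceding iterations.

We use a standard accelerated scheme (see [9]). Take $0<h\le1/(4L)$, $\lambda_k=hk$ and $\Lambda_k=hk(k+1)/2$. Start from $x^0=z^0$ with $E\|x^0-x_*\|^2\le R^2$, and set

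$$y^k=\frac{\Lambda_{k-1}x^{k-1}+\lambda_kz^{k-1}}{\Lambda_k},\qquad z^k=z^{k-1}-\lambda_kg^k,\qquad x^k=\frac{\Lambda_{k-1}x^{k-1}+\lambda_kz^k}{\Lambda_k}. \tag{6}$$

Since $L\lambda_k^2/\Lambda_k\le1/2$, smoothness and convexity at $y^k$ give

$$\Lambda_kF(x^k)\le\Lambda_{k-1}F(x^{k-1})+\lambda_kF(x_*)+\lambda_k\langle\nabla F(y^k),z^k-x_*\rangle+\tfrac14\|z^k-z^{k-1}\|^2 .$$

Moreover,

$$2\lambda_k\langle g^k,z^k-x_*\rangle=\|z^{k-1}-x_*\|^2-\|z^k-x_*\|^2-\|z^k-z^{k-1}\|^2 .$$

Hence $\mathcal E_k=\Lambda_k(F(x^k)-F(x_*))+\frac12\|z^k-x_*\|^2$ satisfies

$$\mathcal E_k-\mathcal E_{k-1}\le\lambda_k^2\|\zeta^k\|^2-\lambda_k\langle\zeta^k,z^{k-1}-x_*\rangle+\lambda_k\beta\|z^k-x_*\|.$$

Run $K$ iterations and put $\Lambda=\Lambda_K$ and $D^2=\max_{k\le K}E\|z^k-x_*\|^2$. Sum the last inequality, using $\sum_{k\le K}\lambda_k^2\le2\Lambda^2/K$ and $\Lambda\beta D\le\Lambda^2\beta^2+D^2/4$. For all $k\le K$ we get

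$$E\mathcal E_k\le V+\frac{D^2}4,\qquad V=\frac{R^2}2+\frac{2\Lambda^2S^2}K+\Lambda^2\beta^2 .$$

Also $\mathcal E_k\ge\frac12\|z^k-x_*\|^2-\Lambda\Delta$. Thus $D^2/4\le V+\Lambda\Delta$, and

$$EF(x^K)-F(x_*)\le\frac{R^2}\Lambda+\Lambda\left(\frac{4S^2}K+2\beta^2\right)+\Delta .$$

Suppose that

$$K\ge\max\left\{8\sqrt\kappa,\ 256R^2S^2/\varepsilon^2\right\},\qquad\beta\le\varepsilon/(8R). \tag{7}$$

Then $h\le1/(4L)$ can be chosen so that $\Lambda=8R^2/\varepsilon$, which yields

$$EF(x^K)-F(x_*)\le\varepsilon/2+\Delta . \tag{8}$$

## 4. Smoothing the problem

Let $F(x)=Ef(x+\tau\tilde e)$, where $\tilde e$ is uniform in the unit ball. This function is convex and has an $L$-Lipschitz gradient. It satisfies $f\le F\le f+\Delta$ with $\Delta=L\tau^2/2$.

To estimate $\nabla F(y)$, draw a uniformly random orthonormal basis $e_1,\dots,e_n$, as in [4]. On the $i$-th of $n$ consecutive days query $y\pm\tau e_i$, and call the answers $\tilde f_i^\pm$. Put

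$$g=\sum_{i=1}^n\frac{\tilde f_i^+-\tilde f_i^-}{2\tau}\,e_i . \tag{9}$$

**Lemma 1 (cf. [4]).** *For $n\ge2$ and $f\in\mathcal F_\nu$, the estimate (9) satisfies (5) with*

$$\beta=\sqrt n\,\delta/\tau,\qquad S^2=4\sigma^2+4L^2\tau^2(\tau/R)^{2\nu}.$$

*Proof.* The errors change each coefficient in (9) by at most $\delta/\tau$. Their contribution is $\eta$. The remaining part has mean $\nabla F(y)$ by the divergence theorem. It equals $\nabla f(y)+\sum_i\omega(e_i,\xi_i)e_i$, where

$$\omega(e,\xi)=\frac{f(y+\tau e,\xi)-f(y-\tau e,\xi)}{2\tau}-\langle\nabla f(y),e\rangle .$$

Its variance is therefore at most $nE\omega^2$. Since $\omega$ is odd in $e$, the Poincaré inequality on the sphere gives $nE\omega^2\le\frac n{n-1}E\|\nabla_e\omega\|^2$. Here

$$\nabla_e\omega=\tfrac12\left[\nabla f(y+\tau e,\xi)+\nabla f(y-\tau e,\xi)\right]-\nabla f(y).$$

Replacing the realizations by $f$ changes this vector by at most $\sigma$ in root mean square. After the replacement its norm is at most $L\tau(\tau/R)^\nu$. For $\nu=0$ this is the Lipschitz condition on the gradient. For $\nu>0$, write the vector as

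$$\tfrac12\int_0^\tau\left[\nabla^2f(y+te)-\nabla^2f(y+(t-\tau)e)\right]e\,dt$$

and apply (2). ∎

Choose $\tau=8\theta R$, so that $\beta=\varepsilon/(8R)$. If $\theta\le1/(12\sqrt\kappa)$, then $2\Delta\le\varepsilon/2$. Passing from $F$ to $f$ in (8) costs one more $\Delta$, so we arrive at the following statement.

**Theorem 1.** *Let $n\ge2$, $\kappa\ge1$, $0<\theta\le1/(12\sqrt\kappa)$ and $f\in\mathcal F_\nu$. Run (6), (9) with $\tau=8\theta R$, the least $K$ allowed by (7), and $\Lambda_K=8R^2/\varepsilon$. Then $Ef(x^K)-f(x_*)\le\varepsilon$, and the number of days is*

$$nK\le Cn\left(\sqrt\kappa+\kappa^2\theta^{2+2\nu}+\sigma^2R^2/\varepsilon^2\right).$$

Applying this with $\varepsilon/3$ and using Markov's inequality gives (3).

The middle term has a simple origin. The noise forces a difference step of order $\theta R$, and over such a step the nonlinearity of $f$ acts as statistical noise. The next two sections show that no method avoids this cost.

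## 5. Roughening the problem

From now on $f(x,\xi)=f(x)$, $0<\theta\le1$, and $n$ and $\kappa$ exceed suitable absolute constants. By rescaling, assume $R=1$ and $L=L_0$, where $L_0\ge1$ is the absolute constant from Lemma 4. Put

$$\gamma=10\varepsilon=10L_0/\kappa\le1/4,\qquad\ell=\ln(n\kappa),\qquad m=\lfloor n/4\rfloor .$$

We consider methods that use $T$ function values, where

$$1\le T\le c_0\,n\min\{n,\kappa^2\theta^{2+2\nu}\}/\ell^{24} \tag{10}$$

and $c_0\le1$ is a small absolute constant. In particular, $T\le n^2$, $\theta\ge1/(\kappa\sqrt n)$ and $\ln(1/\delta)\le2\ell$.

Let $\rho_j=2^{-j}$. Choose first $J$ and then $d$ as the least integers for which

$$\rho:=\rho_J\le\frac{\theta}{2000\sqrt\ell},\qquad n^4(13/16)^d\le\rho^2, \tag{11}$$

and put $q=dJ$. Then $J,d\le C\ell$.

We first build nested partitions of unity on $\mathbb R^m$. Grids along random projections are familiar from hashing [10], and averaging over random partitions from Lipschitz extension theory [11].

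Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi(t)=\chi(qt)-\chi(q(t-1))$. This function is nonnegative, vanishes outside $(0,1+1/q)$, and satisfies

$$\sum_{p\in\mathbb Z}\psi(t-p)=1,\qquad\sum_{p\in\mathbb Z}|\psi^{(k)}(t-p)|\le Cq^k\quad(k\le4). \tag{12}$$

A *tree* $b$ is specified by directions $s_1,\dots,s_d\in\{\pm1\}^m$ and offsets $o_{il}\in\{0,1/q,\dots,(q-1)/q\}$, where $1\le i\le J$ and $1\le l\le d$. We use all such trees. Denote their number by $B$ and the average over them by $\operatorname{avg}_b$.

A *node* $v$ of level $j\in\{1,\dots,J\}$ consists of a tree and an array $p\in\mathbb Z^{j\times d}$. Its parent $v^-$ is obtained by deleting the last row of $p$. Define

$$\Psi_v(z)=\prod_{i=1}^j\prod_{l=1}^d\psi\left(\frac{\langle s_l,z\rangle}{\rho_i}+o_{il}-p_{il}\right).$$

The root of each tree has level $0$ and $\Psi\equiv1$. By (12), the functions of the children of a node sum to the function of that node. We say that $z$ *touches* $v$ if $\Psi_v(z)>0$. It then touches $v^-$ as well. The set of level-$j$ nodes of the tree $b$ is denoted by $b_j$.

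**Lemma 2.** *The following hold for all $z,z'\in\mathbb R^m$ and $1\le j\le J$.*

*(a) For any fixed directions, the number of nodes in $b_j$ touched by $z$, averaged over the offsets, is at most $3$.*

*(b) For all but a fraction $\rho^2/n^4$ of the choices of directions, the following holds at all levels and for all offsets: if $z$ and $z'$ touch a common node of level $j$, then $\|z-z'\|\le4\rho_j$.*

*(c) For $0\le k\le4$ and unit vectors $e_1,\dots,e_k$,*

$$\operatorname{avg}_b\sum_{v\in b_j}\left(\partial_{e_1}\cdots\partial_{e_k}\Psi_v(z)\right)^2\le C(qd/\rho_j)^{2k}.$$

*Proof.* (a) The first sum in (12) has at most two nonzero terms. It has two only if the fractional part of $t$ lies in $(0,1/q)$, which happens for at most one of the $q$ offsets. The average count is thus at most $(1+1/q)^{jd}<3$.

(b) Let $u=z-z'$. For a uniform sign vector $s$ we have $E\langle s,u\rangle^4\le3\|u\|^4$. By the Paley–Zygmund inequality, $|\langle s,u\rangle|\ge\|u\|/2$ with probability at least $3/16$. Hence $\|u\|\le2\max_l|\langle s_l,u\rangle|$ outside a fraction $(13/16)^d\le\rho^2/n^4$ of the choices. Touching a common node of level $j$ implies $|\langle s_l,u\rangle|\le2\rho_j$ for every $l$.

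(c) Apply the Leibniz rule and sum the absolute values over $p$. By (12), each undifferentiated factor contributes $1$. Since $\sum_{i\le j}\rho_i^{-1}\le2/\rho_j$,

$$\sum_{v\in b_j}|\partial_{e_1}\cdots\partial_{e_k}\Psi_v(z)|\le C\prod_{i=1}^k\left(\frac q{\rho_j}\sum_{l=1}^d|\langle s_l,e_i\rangle|\right).$$

Square this bound and average it using the Hölder and Khintchine inequalities. ∎

Attach an independent standard Gaussian variable $Z_v$ to each node of positive level. Define the locally finite sums

$$G_j(z)=\frac{a\rho_j^{2+\nu}}{\sqrt B}\sum_b\sum_{v\in b_j}Z_v\Psi_v(z),\qquad G=\sum_{j=1}^JG_j,\qquad a=\frac{c_1}{\ell^{11}\sqrt n}. \tag{13}$$

**Lemma 3.** *For a sufficiently small absolute constant $c_1$, with probability at least $0.99$ the following hold on the ball $\|z\|\le20$:*

$$|G|,\ \|\nabla G\|,\ \|\nabla^2G\|\le10^{-4},\qquad\|\nabla^2G(z)-\nabla^2G(z')\|\le2\cdot10^{-4}\|z-z'\|^\nu .$$

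*Proof.* Fix $j$ and $k\le3$. Consider the Gaussian process $\partial_{e_1}\cdots\partial_{e_k}G_j(z)$, indexed by $z$ in the ball and by unit vectors $e_i$. By Lemma 2(c), its standard deviation is at most $\varsigma=Ca\rho_j^{2+\nu-k}(qd)^k$. The same lemma, applied with $k$ and $k+1$, bounds its increments in $L^2$ by

$$C\varsigma\left(\frac{qd}{\rho_j}\|z-z'\|+\sum_i\|e_i-e_i'\|\right).$$

In this metric, the covering number at radius $t\varsigma$, for $t\le1$, is at most $(Cqd/(t\rho_j))^{4m}$. Dudley's entropy bound [12, Section 8.1] and $qd\le C\ell^3$ give

$$E\sup\|\nabla^kG_j\|\le C\varsigma\sqrt{n\ell}\le Cc_1\ell^{-1}\rho_j^{2+\nu-k}.$$

Put $\Xi_j=\sum_{k=0}^3\rho_j^{k-2-\nu}\sup\|\nabla^kG_j\|$. Then $E\sum_j\Xi_j\le Cc_1$. For small $c_1$, Markov's inequality gives $\sum_j\Xi_j\le10^{-4}$ with probability at least $0.99$. This implies the first three bounds. The last one follows by summing

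$$\|\nabla^2G_j(z)-\nabla^2G_j(z')\|\le\Xi_j\min\{2\rho_j^\nu,\ \rho_j^{\nu-1}\|z-z'\|\}\le2\Xi_j\|z-z'\|^\nu .$$

∎

Independently of $G$, draw an $m\times n$ matrix $A$ with independent $\mathcal N(0,1/m)$ entries. Let $\Pi$ be the orthogonal projector onto $\ker A$. Given $A$ and $G$, draw $w\sim\mathcal N(0,\Pi/n)$. Put

$$f_0(x)=\frac1{64}\|Ax\|^2+G(Ax)+\frac\gamma2\|x\|^2-\gamma\langle w,x\rangle . \tag{14}$$

The graph of $f_0$ is a valley with rough walls. Its floor $\ker A$ is hidden and has a slight slope towards $w$. Hiding the solution in a subspace whose directions must be learned is an idea used for bandit lower bounds by Rajaraman and Han [13].

To make distant queries useless, fix a smooth convex function $\phi$ with $\phi(t)=0$ for $t\le-1$ and $\phi(t)=t$ for $t\ge1$. Put $H(x)=\|x\|^2-5$ and

$$f(x)=\begin{cases}H(x)+\phi\big(f_0(x)-H(x)\big),&\|x\|\le5,\\ H(x),&\|x\|>5.\end{cases} \tag{15}$$

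Let $\mathcal G$ be the event that the conclusions of Lemma 3 hold, that $\|w\|^2\le0.8$, and that the $m$ singular values of $A$ lie in $[1/2,4]$. As $n\to\infty$, $\|w\|^2$ tends in probability to $3/4$, and the extreme singular values tend to $1$ and $3$ [12, Section 7.3]. Thus $P(\mathcal G)\ge0.98$ for large $n$.

**Lemma 4.** *There is an absolute constant $L_0$ such that, on $\mathcal G$, the function $f$ is $\gamma$-strongly convex and belongs to $\mathcal F_\nu$ with $L=L_0$, $R=1$. Moreover, $|f_0|\le18.5$ on the ball $\|x\|\le5$, and*

$$f(x)-f(x_*)\ge\frac\gamma2\|\Pi x-w\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{16}$$

*Proof.* On the ball $\|x\|\le5$ we have $\gamma I\preceq\nabla^2f_0\preceq I$, and $\nabla^2f_0$ is $\nu$-Hölder with constant $1$. Also $|f_0(0)|\le1$ and $\|\nabla f_0(0)\|\le1$. Therefore

$$-1-\|x\|\le f_0(x)\le1+\|x\|+\|x\|^2/2 .$$

This gives the bound on $|f_0|$. It also shows that $f=f_0$ on the unit ball and that $f=H$ near the sphere $\|x\|=5$. Inside this sphere,

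$$\nabla^2f=2(1-\phi')I+\phi'\nabla^2f_0+\phi''\,\nabla(f_0-H)\nabla(f_0-H)^\top\succeq\gamma I .$$

Every factor here is bounded and $\nu$-Hölder with absolute constants. Outside the sphere $\nabla^2f=2I$. This defines $L_0$.

The restriction of $f_0$ to $(\ker A)^\perp$ is $1/200$-strongly convex in the ball, and its gradient at zero has norm at most $4\cdot10^{-4}$. It therefore has a stationary point $u_*$ with $\|u_*\|\le0.08$. The point $x_*=u_*+w$ lies inside the unit ball, and $\nabla f_0(x_*)=0$ by (14). So $x_*$ minimizes $f$ and $\Pi x_*=w$. Strong convexity gives (16). ∎

## 6. Reduction to Gaussian regression

It suffices to construct an oracle for $f_0$ on the ball $\|x\|\le5$. Indeed, $\phi$ is $1$-Lipschitz, so an answer $y$ within $\delta$ of $f_0(x)$ gives the answer $H(x)+\phi(y-H(x))$ within $\delta$ of $f(x)$. A query outside the ball is answered by $H(x)$ and is treated below as a query at the origin.

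We let the method choose its $T$ queries $x_1,\dots,x_T$ one at a time. Fix its random seed, so that the queries and the output $\hat x$ are functions of the preceding answers.

The oracle maintains a subspace $U$, initially $\{0\}$, and permanent labels $X_v\in\mathbb R^n$ of some nodes. Initially only the roots are labelled, with $X_v=0$. It also keeps a *record* of certain numbers. On receiving $x_t$, it does the following.

**Step 1.** While some difference $u=x_s-x_{s'}$ with $s,s'\le t$ satisfies $\operatorname{dist}(u,U)>4\|Au\|$, take the first such $u$, adjoin it to $U$, and record $\langle w,u\rangle$. Each addition increases $\dim U$, so this terminates. The resulting subspace $U_t$ satisfies

$$\operatorname{dist}(x_s-x_{s'},U_t)\le4\|A(x_s-x_{s'})\|\qquad(s,s'\le t). \tag{17}$$

**Step 2.** Give the label $X_v=x_t$ to all unlabelled nodes touched by $Ax_t$. There are finitely many. For each of them, with $j$ its level, record

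$$\tilde Z_v=Z_v-\langle w,r_v\rangle,\qquad r_v=\frac{\gamma\,(X_v-X_{v^-})}{a\sqrt B\,\rho_j^{2+\nu}}. \tag{18}$$

**Step 3.** Let $\mathcal H_t$ be the $\sigma$-algebra generated by $A$ and the record so far. Return the point $y_t$ of the finite set $Y=\delta\mathbb Z\cap[-20,20]$ that is nearest to $E[f_0(x_t)\mid\mathcal H_t]$.

All probabilities below refer to this experiment, without conditioning on $\mathcal G$. We must show that the answers are accurate, although the record says little about $w$.

**Lemma 5.** *Let $W_t=\ker A\cap U_t^\perp$, and let $\Pi_t$ be the orthogonal projector onto $W_t$. Given $\mathcal H_t$, the vector $w$ is Gaussian, with some mean $\hat w_t$, on an affine subspace parallel to $W_t$. Its inverse covariance on $W_t$ is*

$$nI+\sum_v(\Pi_tr_v)(\Pi_tr_v)^\top, \tag{19}$$

*where the sum is over the labelled nodes of positive level.*

*Proof.* Condition on $A$. Each recorded number is a linear function of the jointly Gaussian variables $w$ and $(Z_v)$. Which function is recorded next is determined by the earlier numbers. By induction, the conditional law is the same as if these functions had been fixed in advance.

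The prior inverse covariance on $\ker A$ is $nI$. Step 1 fixes the projection of $w$ onto $U_t$. Each observation (18) contains a new independent noise variable of unit variance, so it adds one rank-one term to (19). ∎

For a labelled node of positive level, write $D_v=X_v-X_{v^-}$, and put

$$M_t=\operatorname{avg}_b\sum_{j=1}^J\sum_{v\in b_j}\Psi_v(Ax_t)D_v=\operatorname{avg}_b\sum_{v\in b_J}\Psi_v(Ax_t)X_v . \tag{20}$$

Only labelled nodes contribute to these sums. The second equality follows by telescoping, since the functions of the children sum to that of their parent.

Let $\tilde G(Ax_t)$ be the sum (13) at $Ax_t$, with $\tilde Z_v$ in place of $Z_v$. By (18), $\tilde G(Ax_t)=G(Ax_t)-\gamma\langle w,M_t\rangle$. Consequently,

$$f_0(x_t)=\frac1{64}\|Ax_t\|^2+\tilde G(Ax_t)+\frac\gamma2\|x_t\|^2-\gamma\langle w,x_t-M_t\rangle . \tag{21}$$

Everything on the right except $w$ is $\mathcal H_t$-measurable. Thus the linear term of (14) has been moved into the coefficients of the rough walls, up to a remainder. The next lemma bounds both the remainder and the change in the coefficients.

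**Lemma 6.** *For every sequence of queries in the ball $\|x\|\le5$,*

$$\operatorname{dist}(x_t-M_t,U_t)\le21\rho\quad(t\le T),\qquad\sum_v\operatorname{dist}(r_v,U_T)^2\le\frac{C\gamma^2T}{a^2\rho^{2+2\nu}}. \tag{22}$$

*Proof.* Call a tree *good* if its directions satisfy Lemma 2(b) for every pair $Ax_s,Ax_{s'}$. There are at most $n^4$ pairs, so the other trees form a fraction at most $\rho^2$. By (17), in a good tree,

$$\operatorname{dist}(x_s-x_{s'},U_t)\le16\rho_j \tag{23}$$

whenever $s,s'\le t$ and $Ax_s,Ax_{s'}$ touch a common node of level $j\ge1$.

By (20), $x_t-M_t$ is an average over trees of convex combinations of vectors $x_t-X_v$, where both $Ax_t$ and $AX_v$ touch the level-$J$ node $v$. Such a vector is within $16\rho$ of $U_t$ in a good tree, and has norm at most $10$ in any tree. Since $16\rho+10\rho^2\le21\rho$, the first bound follows.

Now let $v$ be a labelled node of level $j$ in a good tree. For $j\ge2$, both $AX_v$ and $AX_{v^-}$ touch $v^-$, so (23) gives $\operatorname{dist}(D_v,U_T)\le32\rho_j$. This also holds for $j=1$, since then $\|D_v\|\le5$. In any tree, $\|D_v\|\le10$.

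Whether a tree is good depends only on its directions. For fixed directions, the number of labelled level-$j$ nodes, averaged over the offsets, is at most $3T$ by Lemma 2(a). Hence

$$\operatorname{avg}_b\sum_{v\in b_j\text{ labelled}}\operatorname{dist}(D_v,U_T)^2\le3T\left(32^2\rho_j^2+100\rho^2\right)\le CT\rho_j^2 .$$

Multiply by $\gamma^2a^{-2}\rho_j^{-4-2\nu}$ and sum the geometric series over $j\le J$. ∎

It remains to bound the number of exact observations made in Step 1. This is where the rounding in Step 3 is used.

**Lemma 7.** *If $c_0$ is small and $n$ is large, then $\dim U_T\le m/2$ with probability at least $0.99$.*

*Proof.* Let $k=\lceil m/2\rceil$. If $\dim U_T\ge k$, then the first $k$ vectors adjoined in Step 1 satisfy

$$\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big)>4\|Au_i\|,\qquad i=1,\dots,k. \tag{24}$$

First take a fixed linearly independent list $u_1,\dots,u_k$, with Gram–Schmidt orthonormalization $e_1,\dots,e_k$. Then

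$$\|Au_i\|\ge\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big)\cdot\operatorname{dist}\big(Ae_i,\operatorname{span}(Ae_1,\dots,Ae_{i-1})\big).$$

The vectors $Ae_i$ are independent with law $\mathcal N(0,I/m)$. So the squares of the last factors, multiplied by $m$, are independent chi-square variables with $p_i=m-i+1\ge m/2$ degrees of freedom. Under (24), each of them is below $m/16\le p_i/8$. The Chernoff bound gives

$$P(\chi_p^2\le p/8)\le(e^{7/8}/8)^{p/2}\le e^{-p/2}.$$

Thus (24) has probability at most $e^{-mk/4}$ for a fixed list.

The actual list is determined by an answer sequence in $Y^T$ and by $k$ pairs of indices. The collection of all lists obtained in this way does not depend on $A$. Since $|Y|\le41/\delta\le e^{3\ell}$, a union bound gives

$$P(\dim U_T\ge k)\le\exp\left(3\ell T+4k\ln n-mk/4\right).$$

For large $n$ we have $mk\ge n^2/50$, while $\ell T\le c_0n^2$ by (10). The claim follows. ∎

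We now combine the lemmas, starting with the accuracy of the answers. By (21),

$$f_0(x_t)-E[f_0(x_t)\mid\mathcal H_t]=-\gamma\langle w-\hat w_t,\ x_t-M_t\rangle .$$

By Lemma 5 the conditional covariance of $w$ is at most $\Pi_t/n$, and $W_t\subseteq U_t^\perp$. So, by (22) and (11), this difference is conditionally a centered Gaussian variable with standard deviation at most

$$\frac{21\gamma\rho}{\sqrt n}\le\frac{210\,\varepsilon\theta}{2000\sqrt{n\ell}}\le\frac\delta{8\sqrt\ell}.$$

The probability that its absolute value exceeds $\delta/2$ for some $t$ is at most $2Te^{-8\ell}\le0.01$. If this does not happen and $\mathcal G$ holds, then all the conditional means lie in $[-19,19]$. Rounding then adds at most $\delta/2$, and

$$|y_t-f_0(x_t)|\le\delta\qquad\text{for all }t\le T. \tag{25}$$

Next consider the information about $w$. Substituting the values of $\gamma$, $a$ and $\rho$ into (22), and using (10) with small $c_0$, gives

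$$\sum_v\|\Pi_Tr_v\|^2\le\frac{Cn\ell^{24}T}{\kappa^2\theta^{2+2\nu}}\le\frac{n^2}8 .$$

Hence at most $n/8$ eigenvalues of (19) exceed $2n$. On the event of Lemma 7, $\dim W_T\ge n-3m/2\ge5n/8$. The conditional covariance of $w$ then has at least $n/2$ eigenvalues that are at least $1/(2n)$.

The vector $\Pi\hat x$ is $\mathcal H_T$-measurable, and shifting a centered Gaussian variable stochastically increases its square. So, on this event and given $\mathcal H_T$, the variable $\|\Pi\hat x-w\|^2$ stochastically dominates $\chi^2_{\lceil n/2\rceil}/(2n)$. For large $n$ it exceeds $1/5$ with conditional probability at least $0.99$. On $\mathcal G$, inequality (16) then gives

$$f(\hat x)-f(x_*)>\gamma/10=\varepsilon . \tag{26}$$

Thus, for every seed, $\mathcal G$, (25) and (26) hold together with probability at least $0.95$.

Finally, make the oracle admissible on every run: from the first moment at which (25) would fail, let it return exact values. This does not affect the runs just counted. The conditional mean in Step 3 is given by the usual Gaussian formula in terms of $A$, the queries and the record. The oracle therefore needs only the instance and the queries made so far, and does not need the seed. Averaging over the seed and then fixing an instance in $\mathcal G$, we obtain the main result.

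**Theorem 2.** *There are absolute constants $c,n_0,\kappa_0>0$ with the following property. Let $n\ge n_0$, $\kappa=LR^2/\varepsilon\ge\kappa_0$, $0<\theta=\sqrt n\,\delta/\varepsilon\le1$ and $0\le\nu\le1$. Consider any randomized method that queries arbitrary points of $\mathbb R^n$ and uses $T$ function values, where*

$$1\le T\le\frac{c\,n\min\{n,\ \kappa^2\theta^{2+2\nu}\}}{\ln^{24}(n\kappa)}.$$

*Then there are a function $f\in\mathcal F_\nu$ and errors of size at most $\delta$, determined by the current and earlier queries, for which $f(\hat x)-f(x_*)>\varepsilon$ with probability at least $0.9$. The function $f$ can be taken $10\varepsilon/R^2$-strongly convex.*

Together with the exact-value bound of [5], this proves (4). In particular, let $\nu=\sigma=0$, let $n$ and $\kappa$ be large, and let $0<\delta\le c\varepsilon^{3/2}/(R\sqrt{Ln})$. Up to logarithmic factors,

$$N_*\simeq n\sqrt{\frac{LR^2}\varepsilon}+\frac{n^2L^2R^4\delta^2}{\varepsilon^4}, \tag{27}$$

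provided the right side is at most $n^2$.

The strongly convex case follows as well. Let $\nu=\sigma=0$, let $f$ be $\mu$-strongly convex, and let $\varepsilon\le\mu R^2/10$. Then (3) and (4) hold with $\kappa=L/\mu$, except that the first term of (3) is multiplied by $\ln(\mu R^2/\varepsilon)$.

For the lower bound, apply Theorem 2 with $R^2$ replaced by $10\varepsilon/\mu$. Combine it with the exact-value bound $n\min\{n,\sqrt{L/\mu}\}/4096$, which [5, Corollary 2.4] gives in this range.

For the upper bound, restart the method of Theorem 1 with accuracies $\varepsilon_j=2^j\varepsilon$ and squared radii $4\varepsilon_j/\mu$, for $j=\lceil\log_2(\mu R^2/\varepsilon)\rceil,\dots,0$. Each stage ends with $E\|x-x_*\|^2\le2\varepsilon_j/\mu$, as the next stage requires. The noise terms form a geometric series.

Return now to the couple of Section 2, with $\sigma=0$, $0\le\nu\le1/2$ and $n^\alpha\le\kappa\le n^{2-\alpha}$ for a fixed $\alpha>0$. Equating the two terms in (4) shows that, up to logarithmic factors, the largest noise level at which it can keep the accelerated rate is

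$$\delta_0\simeq\frac\varepsilon{\sqrt n}\,\kappa^{-\frac3{4(1+\nu)}},\qquad\text{which for }\nu=0\text{ is}\qquad\delta_0\simeq\frac{\varepsilon^{7/4}}{\sqrt n\,L^{3/4}R^{3/2}} .$$

At the level $c\varepsilon^{3/2}/(R\sqrt{Ln})$ quoted in [1], and for $\kappa\le n$, the couple needs about $n\kappa^{1-\nu}$ days. For $\nu=0$ this is the non-accelerated complexity $nLR^2/\varepsilon$. For $\nu\ge1/2$, estimate (3) shows that acceleration is retained at that level.
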